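# Real-Time Empirical Bayes Tests for a Truncation Parameter: The Exact Price of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Bayes tests for a one-sided truncation family under asymmetric loss, when the decision at $x$ may use only the past observations below $x$, as in a running life test. The left endpoint is finite, the carrier is positive and continuous, and the Bayes critical point has a known upper bound. We construct a test that attains the minimax regret order $n^{-1/2}$ and has regret $O(n^{-2/3})$ at every prior with a positive continuous density near an interior critical point. No monotone real-time test does both. If such a test has worst-case regret $O(n^{-1/2})$, its regret at each of these priors is at least $(\frac12+o(1))A^{-1/3}(\sigma^2\log n/n)^{2/3}$, for explicit $A$ and $\sigma$. A single monotone test attains this value at all of them. The exact constant is also found for power-law crossings of every order.

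## 1 Introduction

The empirical Bayes (EB) approach goes back to Robbins [1], and rates for kernel EB tests to Johns and Van Ryzin [2]. Under a monotone likelihood ratio, monotone tests form an essentially complete class [3], and van Houwelingen [4] showed how to make an EB test monotone without raising its risk. For truncation parameters, Li and Gupta [5] studied optimal rates of monotone EB tests, and Liang [6] obtained the rate $n^{-2/3}$ in a related family under linex loss. Our starting point [7] uses recursive kernel estimators and asymmetric loss, and obtains rates approaching $n^{-1/2}$ for smooth marginal densities.

The test in [7] has a property that is not exploited there. Its kernel vanishes off $(0,1)$, and its other estimators are sums over $X_i\le x$. Its decision at $x$ therefore ignores the values of all larger observations. Suppose that $\theta$ is a guarantee time and that all units are put on a life test together. Then this test can classify each unit at the moment it fails. A monotone test of this kind does more, because it ends the experiment at some moment and passes all survivors. We ask what these two requirements cost.

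Let the conditional density of $X$ be
$$f(x\mid\theta)=u(x)\varphi(\theta)\mathbf 1(a<\theta<x<b),\qquad \varphi(\theta)=\Big(\int_\theta^b u\Big)^{-1}. \tag{1}$$
Throughout, $-\infty<a<b\le\infty$, and $u$ is positive, continuous and integrable on $[a,b)$. This includes the uniform, shifted exponential and Pareto families. Under an unknown prior $G$, the marginal density is
$$f_G=uv,\qquad v(x)=\int_{(a,x]}\varphi\,dG. \tag{2}$$

We test $H_0:\theta\le\theta_0$ against $H_1:\theta>\theta_0$, where $a<\theta_0<b$. We use the asymmetric losses of [7], charged to the wrong action. The loss of acceptance minus the loss of rejection is
$$\ell(\theta)=\begin{cases}-k_1(\theta-\theta_0)^2,&\theta\le\theta_0,\\ k_2(\theta-\theta_0)^2+k_3(\theta-\theta_0),&\theta>\theta_0,\end{cases}\qquad k_1,k_2,k_3>0.$$
Let $\psi(x)$ be the indicator of rejection. Up to a term free of $\psi$, the Bayes risk is $\int\beta(1-\psi)\,dx$, where
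$$\beta=uB,\qquad B(x)=\int_{(a,x]}\ell\varphi\,dG=\ell(x)v(x)-Q(x),\qquad Q(x)=\int_a^x\ell'v. \tag{3}$$
The function $B$ is nonpositive up to $\theta_0$ and nondecreasing afterwards.

Fix a known $T\in(\theta_0,b)$, and let $\mathcal G$ be the class of **all** priors with $B(T)\ge0$. For $G\in\mathcal G$, a Bayes test is
$$\psi_G(x)=\mathbf 1(x>\xi),\qquad \xi=\min\{x\in[\theta_0,T]:B(x)\ge0\}. \tag{4}$$
We say that $G$ has a *crossing of order* $\gamma>0$ if $\theta_0<\xi<T$ and, for some $A>0$,
$$\beta(\xi+t)\sim A\,\mathrm{sgn}(t)|t|^\gamma\qquad(t\to0). \tag{5}$$
We then put $\sigma^2=\ell(\xi)^2f_G(\xi)$, which is positive. If $\theta_0<\xi<T$ and $G$ has a positive continuous density $g$ near $\xi$, then $\gamma=1$ and $A=(u\ell\varphi g)(\xi)$.

We show that one real-time test attains the minimax order $n^{-1/2}$ over $\mathcal G$ and, without knowing $\gamma$, the order $n^{-(\gamma+1)/(2\gamma+1)}$ at every crossing of order $\gamma$. Off line, it can be made monotone at no cost. In real time, monotonicity costs a factor $(\log n)^{(\gamma+1)/(2\gamma+1)}$ at every such prior if the worst-case order is to be kept. We determine the constant in this loss exactly.

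Several ingredients are borrowed. The first test combines Page's cumulative sums [8] with the doubling strategy of linear search [9]. The lower bound for monotone tests uses a change of measure as in Lai [10], in the spirit of constrained risk inequalities [11]. Scale-dependent critical values appear in [12]. The closest known phenomenon is that a jump is located by a stopping time at rate $\log n/n$, against $1/n$ off line [13]. Related costs of sequential decisions occur in early stopping [14] and in tracking abrupt changes [15]. We know of no earlier separation of monotone from nonmonotone real-time EB tests.

Section 2 constructs the tests and proves the lemmas. Section 3 gives the rates and their optimality.

## 2 Construction of Real-Time EB Test Functions

Let $X_1,\dots,X_n$ be the historical sample, independent with density $f_G$. Denote its distribution function by $F$ and its empirical distribution function by $F_n$. Let $\mathcal F_x$ be generated by the variables $\mathbf 1(X_i\le y)$, $y\le x$, and an independent randomizer.

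An EB test is a jointly measurable $\{0,1\}$-valued function $\psi_n(x)$ of $x$, the sample and the randomizer. It is *real-time* if it is progressively measurable for $(\mathcal F_x)$. It is *monotone* if every realization is nondecreasing in $x$. Without loss, all tests accept for $x\le\theta_0$ and reject for $x>T$. The excess over the minimum Bayes risk, or regret, is
$$\Delta_n(\psi_n,G)=E\int_{\theta_0}^T\beta(\psi_G-\psi_n)\,dx=E\int_{\theta_0}^T|\beta|\,|\psi_G-\psi_n|\,dx. \tag{6}$$

Both of our tests are built from
$$Q_n(x)=\frac1n\sum_i\frac{\ell'(X_i)}{u(X_i)}\mathbf 1(X_i\le x),\qquad 
Y_n(x)=\frac1n\sum_i\ell(X_i)\mathbf 1(\theta_0<X_i\le x)-\int_{\theta_0}^xuQ_n. \tag{7}$$
These are sample averages, so they can be updated recursively. Their means are $Q(x)$ and $\int_{\theta_0}^x\beta$. Almost surely, the jumps of $Y_n$ on $[\theta_0,T]$ are upward and at most $J=\ell(T)/n$.

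**The doubling test.** Put $z_j=2^jJ$, $\tau_0=\theta_0$, and
$$\tau_{j+1}=\inf\Big\{y\in[\tau_j,T]:\ \sup_{\tau_j\le x\le y}(-1)^j\big(Y_n(y)-Y_n(x)\big)\ge z_j\Big\}, \tag{8}$$
with $\inf\emptyset=T$. On the stage $(\tau_j,\tau_{j+1}]$, the test $\psi_n^*$ accepts if $j$ is even and rejects if $j$ is odd. Each reversal thus doubles the evidence required for the next one.

**The monotone test.** Fix $\rho\in(0,\frac12]$. Put $L=\log n$, $p=\lceil\log L\rceil$ and $m=\lceil e^{\sqrt L}\rceil$. A *scale* is a number $h=2^{-j}$ in $[L^{10}/n,\,L^{-10}]$. For each scale let
$$\delta_h=(nh)^{-1/2},\qquad \Gamma_h=\max\{0,\log(n^\rho\delta_h)\}+3\sqrt L.$$
The grid $\theta_0+h\mathbb Z$ cuts $(\theta_0,T]$ into cells of length $h$, any incomplete cell being ignored. Let $\mathcal W_h$ consist of the nonzero functions that are constant on cells, take values in $\{0,1/p,\dots,1\}$, and vanish outside at most $p$ consecutive cells. Write
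$$\|w\|^2=\int w^2,\qquad \hat s_w^2=\int w^2\ell uQ_n+\|w\|^2/L.$$
An *alarm of scale $h$* occurs at a grid point $x\in[\theta_0+(m+1)h,T]$ if both of the following hold.

- **(A1)** $\int w\,dY_n\ge(2\Gamma_h\hat s_w^2/n)^{1/2}$ for some $w\in\mathcal W_h$ supported in $(x-ph,x]$.
- **(A2)** $Y_n(x-mh)-Y_n(x-(m+1)h)\le-L^2\delta_hh$.

Condition (A1) detects a positive drift. Condition (A2) requires the drift to have been strongly negative a little earlier, which confines false alarms to few locations.

Let $\tau''$ be the first alarm of any scale, and let
$$\tau'=\inf\Big\{y\in[\theta_0,T]:\sup_{\theta_0\le x\le y}\big(Y_n(y)-Y_n(x)\big)\ge n^{-1/2}\Big\}.$$
Each of these times equals $T$ if the event in question does not occur. For the finitely many small $n$ we use no alarms. Define
$$\psi_n^\rho(x)=\mathbf 1(x>\tau),\qquad\tau=\min(\tau',\tau''). \tag{9}$$
Both $\psi_n^*$ and $\psi^\rho_n$ are left-continuous and adapted, hence real-time and predictable.

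Below, $c,C,C_0,C_1,\dots$ are positive constants depending only on the model and $T$. The constants $c_G,C_G$ may also depend on $G$. The values of $c,C,c_G,C_G$ can change from line to line. Put $u_0=\min_{[\theta_0,T]}u$. For every prior,
$$v\le\varphi(T)\ \text{ on }[a,T],\qquad 1-F(T)\ge\int_T^bu\Big/\int_a^bu.$$
Hence $f_G$, $Q$, $B$, $\beta$ and the hazard $\lambda=f_G/(1-F)$ are uniformly bounded on $[a,T]$.

**Lemma 2.1.** *On $[\theta_0,T]$ we have $dY_n=\beta\,dx+\varepsilon_n\,dx+dM$, where $M$ is a martingale and the following hold.*

(I) *For $y\ge0$, $\ E\big[|\varepsilon_n(x)|\mathbf 1(|\varepsilon_n(x)|>y)\big]\le Cn^{-1/2}e^{-cny^2}$.*

(II) *Let $0\le g\le|\beta|$ be a deterministic function on an interval $I\subset[\theta_0,T]$. For either fixed sign, put*
$$V=\sup_{x\le y\text{ in }I}\Big\{\pm\big(M(y)-M(x)\big)-\int_x^yg\Big\}.$$
*Then, for every $z>0$,*
$$E(V-2z)_+\le\frac C{nz}\int_Ie^{-cnzg(x)}dx+\frac Cne^{-cnz}.$$

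**Proof.** The counting process $N=nF_n$ has intensity $(n-N(x-))\lambda(x)$; see [16]. The decomposition holds with
$$dM=n^{-1}\ell\,\{dN-(n-N)\lambda\,dx\},\qquad \varepsilon_n=\ell\lambda(F-F_n)+u(Q-Q_n).$$
The variable $\varepsilon_n(x)$ is an average of independent, centred, bounded variables. The Cauchy–Schwarz and Hoeffding inequalities give (I).

For (II), the process $\exp\{\int s\ell\,dN-\int(e^{s\ell}-1)(n-N)\lambda\,dx\}$ is a martingale. Also $e^{s\ell}-1-s\ell\le Cs^2$ for $|s|\le1$. By the maximal inequality, the oscillation $O$ of $M$ on an interval of length at most $l$ satisfies
$$P(O>y)\le2\exp(-nsy/2+C_1ns^2l),\qquad0<s\le1. \tag{10}$$

Cut $I$ into consecutive blocks $I_j$ with $\int_{I_j}g=z$, except that the last integral may be smaller. An interval meeting $r$ blocks contains at least $r-2$ complete ones. Therefore
$$V\le2z+\sum_j(O_j-z)_+,$$
where $O_j$ is the oscillation of $M$ on the closure of $I_j$.

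Let $C_0$ bound $|\beta|$ and put $l_j=\max(|I_j|,z/C_0)$. Take $s=c_1z/l_j$ in (10), where $c_1=\min(1/C_0,1/(4C_1))$. Integration over $y>z$ gives
$$E(O_j-z)_+\le\frac{Cl_j}{nz}\exp(-cnz^2/l_j).$$
If $l_j=|I_j|$, then $z/l_j$ is at least the average of $g$ over $I_j$. Jensen's inequality then bounds the right side by $C(nz)^{-1}\int_{I_j}e^{-cnzg}$. The case $l_j>|I_j|$ can occur only for the last block, and it gives $Cn^{-1}e^{-cnz}$. ∎

**Lemma 2.2.** *Let $D$ be the larger of the greatest rise of $Y_n$ within $[\theta_0,\xi]$ and its greatest fall within $[\xi,T]$. Almost surely,*
$$\int_{(\theta_0,T]}(\psi_G-\psi_n^*)\,dY_n\le16D+4J,$$
*and $\psi_n^*$ changes its value at most $\log_2n+C$ times.*

**Proof.** The contribution of stage $j$ to the integral is $(-1)^j$ times an increment of $Y_n$ within that stage. By (8), it is at most $z_j+J\le2z_j$.

Let $j^*$ be the least even index with $z_{j^*}>D$, so that $z_{j^*}\le4D+J$. Stage $j^*$ cannot end before $\xi$, since this would require a rise larger than $D$. Stage $j^*+1$ therefore starts in $[\xi,T]$, and it lasts until $T$, since no fall there exceeds $D$. It agrees with $\psi_G$ and contributes nothing. The total is at most $2\sum_{j\le j^*}z_j\le4z_{j^*}$.

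Finally, $D\le C$ gives $j^*\le\log_2n+C$. ∎

**Lemma 2.3.** *For $G\in\mathcal G$ and $\eta>0$,*
$$P\big(\tau'<\xi,\ B(\tau')\le-\eta\big)\le Ce^{-c\sqrt n\,\eta},\qquad E\int_\xi^{\max(\tau',\xi)}\beta\le Cn^{-1/2}.$$

**Proof.** For the first bound we may assume $n^{-1/2}\le\eta\le C$. On the event in question, $Y_n$ rises by at least $4z=n^{-1/2}$ within the interval $I=\{x\in[\theta_0,T]:B(x)\le-\eta\}$. With $g=u_0\eta/2$, such a rise is at most $V+\int_I(|\varepsilon_n|-g)_+$.

By Lemma 2.1 and Markov's inequality, both
$$P(V\ge3z)\qquad\text{and}\qquad P\Big(\int_I(|\varepsilon_n|-g)_+\ge z\Big)$$
are at most $Ce^{-c\sqrt n\eta}$. This proves the first bound.

The increment of $Y_n$ over $(\xi,\max(\tau',\xi)]$ is at most $n^{-1/2}+J$. The corresponding increment of $M$ has mean zero, and $\int E|\varepsilon_n|\le Cn^{-1/2}$. This proves the second bound. ∎

For $w\in\mathcal W_h$, put
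$$\omega=\|w\|/\sqrt n,\qquad Z_w=\frac1n\sum_i(w\ell)(X_i)-\int w\ell f_G,\qquad s_w^2=\int w^2\ell^2f_G.$$
For large $n$ we have $\sqrt n\|w\|\ge\sqrt{nh}/p\ge L^4$. Bernstein's inequality therefore gives
$$P(\pm Z_w\ge y)\le\exp\Big\{-\frac{ny^2}{2s_w^2+CL^{-2}\|w\|^2}\Big\},\qquad0<y\le L^2\omega. \tag{11}$$

**Lemma 2.4.** *The following hold for all large $n$, uniformly in $G\in\mathcal G$.*

(I) *There is an event $\Omega_n$, with $P(\Omega_n^c)\le n^{-2}$, on which all scales $h$ and all $w\in\mathcal W_h$ satisfy*
$$\Big|\int w\,dY_n-\int w\beta-Z_w\Big|\le L^{-3}\omega,\qquad|Z_w|\le L^{3/4}\omega,\qquad
\frac{\|w\|^2}{2L}\le\hat s_w^2-\int w^2\ell uQ\le\frac{2\|w\|^2}L. \tag{12}$$

(II) *On $\Omega_n$, an alarm of scale $h$ at $x<\xi$ implies*
$$|B(x)|\le L\delta_h,\qquad|B(x-(m+1)h)|\ge cL^2\delta_h. \tag{13}$$
*The probability that $\Omega_n$ and such an alarm both occur is at most $n^{-\rho}\delta_h^{-1}e^{-\sqrt L}$.*

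**Proof.** (I) The function $Q_n$ is nondecreasing and $Q$ is uniformly Lipschitz. Hoeffding's inequality at $n$ equally spaced points gives $\sup_{[a,T]}|Q_n-Q|\le Ln^{-1/2}$, except with probability $Cne^{-cL^2}$. This implies the third assertion of (12).

It also implies the first, because the expression there equals $\int wu(Q-Q_n)$ and $\int w\le\sqrt{ph}\,\|w\|$.

For the second assertion, (11) bounds each failure probability by $2e^{-cL^{3/2}}$. There are at most $n^2$ pairs $(h,w)$.

(II) On the support of the weight in (A1), we have $\beta\le u_0B(x)<0$. Since $\int w\,dY_n>0$, (12) gives
$$u_0|B(x)|\int w\le2L^{3/4}\omega.$$
Moreover $\int w\ge\|w\|^2\ge\|w\|\sqrt h/p$. Hence $|B(x)|\le CpL^{3/4}\delta_h\le L\delta_h$.

Next apply (12) to the indicator of the cell in (A2), for which $\omega=\delta_hh$. The integral of $\beta$ over that cell is at most $-(L^2-2L^{3/4})\delta_hh$. Monotonicity of $B$ gives the second part of (13).

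Consequently $B(x-(m+1)h)<-L\delta_h\le B(x)$. This confines $x$ to a deterministic set of at most $m+1$ grid points.

Fix one such point $x<\xi$ and one weight $w$. Since $B\le0$ on the support of $w$, (3) gives
$$s_w^2\le\bar s^2:=\int w^2\ell uQ\le C\|w\|^2.$$
By (12), condition (A1) forces
$$Z_w\ge\Big\{\frac{2\Gamma_h}n\Big(\bar s^2+\frac{\|w\|^2}{2L}\Big)\Big\}^{1/2}-L^{-3}\omega
\ge\Big\{\frac{2\Gamma_h}n\Big(\bar s^2+\frac{\|w\|^2}{4L}\Big)\Big\}^{1/2}.$$
The last step holds because the two square roots differ by at least $c\omega/L$. As $\Gamma_h\le L$, (11) applies and bounds the probability of this event by $e^{-\Gamma_h}$.

There are at most $(m+1)(p+1)^p\le e^{2\sqrt L}$ choices of $(x,w)$. A union bound completes the proof. ∎

Put $x_0=(\theta_0+T)/2$.

**Lemma 2.5.** *There is a constant $\mu>0$ with the following property. Every nondecreasing right-continuous function $B$ on $[\theta_0,T]$, with $B=-\mu$ on $[\theta_0,x_0)$ and $B(T)=\mu$, arises in (3) from a prior in $\mathcal G$. The priors can be chosen so that, for any two such functions $B,\tilde B$, any $y\le T$ and any event $\mathcal E\in\mathcal F_y$,*
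$$P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\tilde P(\mathcal E)\ge\tfrac14\exp\Big\{-C_2n\int_{\theta_0}^y(B-\tilde B)^2\Big\}. \tag{14}$$
*With $y=T$, this also holds for events depending on the whole sample.*

**Proof.** Fix $\theta_1\in(a,\theta_0)$ and $\theta_2\in(T,b)$. Put mass $\mu/(|\ell|\varphi)(\theta_1)$ at $\theta_1$, take $dG=dB/(\ell\varphi)$ on $[x_0,T]$, and put the remaining mass at $\theta_2$. This is possible for small $\mu$, and it gives $v\ge c$ on $[\theta_1,b)$.

The difference $v-\tilde v$ vanishes below $x_0$. On $[x_0,T]$, integration by parts gives
$$v(x)-\tilde v(x)=\frac{(B-\tilde B)(x)}{\ell(x)}+\int_{x_0}^x\frac{(B-\tilde B)\ell'}{\ell^2}.$$
It is constant on $[T,\theta_2)$ and on $[\theta_2,b)$. Both constants are bounded by $C\int|B-\tilde B|$, the second because $\int u(v-\tilde v)=0$.

Thus the $\chi^2$ divergence for one observation censored at $y$ is at most $C\int_{\theta_0}^y(B-\tilde B)^2$. The same bound with $y=T$ holds for an uncensored observation.

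The Kullback–Leibler divergence of the samples is at most $n$ times this bound. By data processing, it is at least $P(\mathcal E)\log(1/\tilde P(\mathcal E))-\log2$. This proves (14). ∎

## 3 Convergence Rates and the Price of Monotonicity

For $G\in\mathcal G$, let $\Lambda_n(G)$ be the unique root $z>0$ of
$$\int_{\theta_0}^Te^{-nz|\beta(x)|}dx=nz^2. \tag{15}$$
For $\gamma\ge0$ and $A>0$, let $\mathcal G(\gamma,A)$ consist of the priors in $\mathcal G$ with $|\beta(x)|\ge A|x-\xi|^\gamma$ on $[\theta_0,T]\setminus\{\xi\}$.

If $G$ has a crossing of order $\gamma$, then (5) and the monotonicity of $B$ give
$$c_G|x-\xi|^\gamma\le|B(x)|\le C_G|x-\xi|^\gamma\qquad(\theta_0\le x\le T). \tag{16}$$
Such a prior therefore belongs to $\mathcal G(\gamma,A')$ for some $A'>0$.

**Theorem 3.1.** *For every $n$ and every $G\in\mathcal G$,*
$$\Delta_n(\psi_n^*,G)\le C\Lambda_n(G).$$
*In particular, the regret of $\psi_n^*$ is $O(n^{-1/2})$ uniformly on $\mathcal G$. It is $O(n^{-(\gamma+1)/(2\gamma+1)})$ uniformly on $\mathcal G(\gamma,A)$ for $\gamma>0$, and $O(\log n/n)$ uniformly on $\mathcal G(0,A)$.*

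**Proof.** Write $\Lambda=\Lambda_n(G)$ and $\Delta=\Delta_n(\psi_n^*,G)$. By (15) and the boundedness of $\beta$, we have $c/n\le\Lambda\le Cn^{-1/2}$. Put
$$R=\int_{\theta_0}^TE\big[|\varepsilon_n|\mathbf 1(|\varepsilon_n|>|\beta|/2)\big]dx.$$
Since $cn\beta^2\ge n\Lambda|\beta|-n\Lambda^2/(4c)$, Lemma 2.1(I) and (15) give
$$R\le Cn^{-1/2}\int_{\theta_0}^T e^{-n\Lambda|\beta|}=C\sqrt n\,\Lambda^2\le C\Lambda.$$

The process $\chi=\psi_G-\psi_n^*$ is bounded and predictable, so $E\int\chi\,dM=0$. By Lemma 2.2,
$$\Delta=E\int\chi\,dY_n-E\int\chi\varepsilon_n\,dx\le16\,ED+4J+\tfrac12\Delta+R.$$

Apply Lemma 2.1(II) with $g=|\beta|/2$, using the plus sign on $[\theta_0,\xi]$ and the minus sign on $[\xi,T]$. Call the resulting variables $V_1$ and $V_2$. Then
$$D\le V_1+V_2+\int(|\varepsilon_n|-|\beta|/2)_+.$$
Take $z$ to be a sufficiently large constant multiple of $\Lambda$. By (15),
$$EV_i\le2z+C\Lambda^2/z+C/n\le C\Lambda.$$
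Thus $ED\le C\Lambda$, and hence $\Delta\le C\Lambda$.

On $\mathcal G(\gamma,A)$, the left side of (15) is at most a constant times $(nzA)^{-1/\gamma}$ if $\gamma>0$. It is at most $Ce^{-nzA}$ if $\gamma=0$. The stated rates follow. ∎

The next theorem shows that these rates are optimal, and that the order $\log n$ in Lemma 2.2 cannot be reduced.

**Theorem 3.2.** *Let $\gamma\ge0$ and $0<A\le u_0\mu(T-\theta_0)^{-\gamma}$. The following hold for all large $n$.*

(I) *Every EB test has maximal regret at least $cn^{-1/2}$ on $\mathcal G$. If $\gamma>0$, its maximal regret on $\mathcal G(\gamma,A)$ is at least $c_{\gamma,A}n^{-(\gamma+1)/(2\gamma+1)}$.*

(II) *If $\gamma=0$, every real-time test has maximal regret at least $c\log n/n$ on $\mathcal G(0,A)$.*

(III) *Fix $K\ge1$. Suppose that a real-time test satisfies $\Delta_n(\psi_n,G)\le K\Lambda_n(G)$ for all $G\in\mathcal G$. Then, under some prior in $\mathcal G$, it changes its value at least $ce^{-CK^2}\log n$ times on average.*

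**Proof.** All priors below come from Lemma 2.5, so it suffices to specify $B$ on $[x_0,T)$.

(I) Take two functions that equal $\eta$ and $-\eta$ on an interval $I$ and agree elsewhere, with $n\eta^2|I|$ bounded. Let $\mathcal E$ be the event that the test rejects on at least half of $I$.

If $\mathcal E$ has probability below $\frac12$ under the first prior, the regret there is at least $u_0\eta|I|/4$. Otherwise (14) gives regret at least a constant times $\eta|I|$ under the second prior.

For $\mathcal G$, choose $I=[x_0,T)$ and $\eta=n^{-1/2}$. For $\mathcal G(\gamma,A)$, put $y_0=(x_0+T)/2$ and $d=n^{-1/(2\gamma+1)}$. Choose $I=[y_0-d,y_0+d)$ and $\eta=(A/u_0)(2d)^\gamma$, and outside $I$ put
$$B(x)=(A/u_0)\,\mathrm{sgn}(x-y_0)(|x-y_0|+d)^\gamma.$$
Both priors belong to $\mathcal G(\gamma,A)$, and the bounds follow.

(II) Fill at least half of $[x_0,T)$ with disjoint intervals $I_j$ of length $l=\log n/(8C_2\mu^2n)$. Let $B_j$ jump from $-\mu$ to $\mu$ at the left end of $I_j$, and let $B_0=-\mu$ on $[x_0,T)$. Let $\mathcal E_j$ be the event of rejection on at least half of $I_j$.

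If $P_j(\mathcal E_j)<\frac12$ for some $j$, the regret at $B_j$ is at least $cl$. Otherwise apply (14) with $y$ the right end of $I_j$. It gives $P_0(\mathcal E_j)\ge\frac14n^{-1/2}$ for every $j$, so the regret at $B_0$ is at least $cn^{-1/2}$.

(III) Put $S=(4K/u_0)^2$. For the integers $j$ with $n^{1/8}\le2^j\le n^{1/4}$, put $\eta_j=2^{-j}$ and $l_j=S/(n\eta_j^2)$. Starting at $x_0$, place consecutive intervals $I_j$ of length $2l_j$, in increasing order of $j$. They fit into $[x_0,T)$ for large $n$.

Let $B_*=-\eta_j$ on each $I_j$, and let $B_*=\mu$ after the last interval. Let $B_j$ agree with $B_*$ before the midpoint of $I_j$, equal $\eta_j$ on the second half of $I_j$, and equal $\mu$ afterwards. Denote its prior by $G_j$.

We have $|B_j|=\mu$ outside a set of length at most $3l_j$. At $z=2\sqrt S/(n\eta_j)$, the left side of (15) is therefore at most
$$3l_j+Ce^{-c\sqrt S\,2^j}\le4l_j=nz^2.$$
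Hence $\Lambda_n(G_j)\le2\sqrt S/(n\eta_j)$.

A test that is almost everywhere constant on $I_j$ loses at least $u_0\eta_jl_j$ under $G_j$. By the hypothesis, this event has $P_j$-probability at most $2K/(u_0\sqrt S)=\frac12$.

Apply (14) to its complement, with $y$ the right end of $I_j$. Under $B_*$, the test changes its value inside $I_j$ with probability at least $\frac14e^{-4C_2S}$. Summing over at least $c\log n$ indices proves (III). ∎

We now turn to monotone tests. For a prior with a crossing of order $\gamma$, put $\kappa=\gamma/(2\gamma+1)$. For $\kappa<\rho\le\frac12$, define
$$t_n=\left\{\frac{2(2\gamma+1)(\rho-\kappa)\sigma^2\log n}{A^2n}\right\}^{1/(2\gamma+1)},\qquad r_n=\frac{A\,t_n^{\gamma+1}}{\gamma+1}. \tag{17}$$
We also write $d_n=n^{-1/(2\gamma+1)}$, so that $d_n=o(t_n)$.

**Theorem 3.3.** *Let $0<\rho\le\frac12$, and let $\psi_n$ be monotone real-time tests with $\sup_{G\in\mathcal G}\Delta_n(\psi_n,G)=O(n^{-\rho})$. At every $G\in\mathcal G$ having a crossing of order $\gamma$ with $\kappa<\rho$,*
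$$\liminf_{n\to\infty}\Delta_n(\psi_n,G)/r_n\ge1.$$

**Proof.** Fix $q\in(0,1)$. Put $y=\xi+qt_n$ and $\mathcal E=\{\psi_n(y)=1\}\in\mathcal F_y$.

Obtain a prior $\tilde G$ by moving all the $G$-mass of $(\xi-d_n,T]$ to $T$. Since $\ell\varphi$ increases on $(\theta_0,T]$, we have $\tilde B(T)\ge B(T)$, so $\tilde G\in\mathcal G$. On $[\xi-d_n,T)$,
$$\tilde B=B(\xi-d_n)\le-c_Gn^{-\kappa}.$$
On $\mathcal E$, a monotone test rejects throughout $[y,T)$. The uniform guarantee therefore implies
$$\tilde P(\mathcal E)=O(n^{\kappa-\rho}). \tag{18}$$

Let $1+\zeta$ be the likelihood ratio of $G$ to $\tilde G$ for one observation censored at $y$. Then $\zeta=0$ below $\xi-d_n$. Uniformly on $(\xi-d_n,y]$,
$$f_G(x)-f_{\tilde G}(x)=u(x)\int_{(\xi-d_n,x]}\frac{dB}\ell=(1+o(1))\frac{u(\xi)}{\ell(\xi)}\{B(x)-B(\xi-d_n)\},$$
and $f_{\tilde G}(x)\to f_G(\xi)$. On the censored outcome, $\zeta=O(t_n^{\gamma+1})$. Thus $\sup|\zeta|\to0$, and
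$$n\tilde E\zeta^2\sim\frac{nA^2(qt_n)^{2\gamma+1}}{(2\gamma+1)\sigma^2}=2q^{2\gamma+1}(\rho-\kappa)\log n.$$

Since $\tilde E\zeta=0$, Taylor expansion gives
$$E\log(1+\zeta)\sim\tfrac12\tilde E\zeta^2,\qquad E\log^2(1+\zeta)=O(\tilde E\zeta^2).$$
By Chebyshev's inequality, the log likelihood ratio on $\mathcal F_y$, divided by $\log n$, tends to $q^{2\gamma+1}(\rho-\kappa)$ in $P$-probability.

Choose $q'\in(q^{2\gamma+1},1)$. By (18),
$$P(\mathcal E)\le n^{q'(\rho-\kappa)}\tilde P(\mathcal E)+o(1)\to0.$$
Outside $\mathcal E$, the test accepts throughout $[\xi,y]$. Hence
$$\Delta_n(\psi_n,G)\ge(1-o(1))\int_\xi^y\beta=(q^{\gamma+1}+o(1))\,r_n.$$
Let $q\uparrow1$. ∎

**Theorem 3.4.** *Let $0<\rho\le\frac12$. The monotone real-time tests (9) satisfy $\sup_{G\in\mathcal G}\Delta_n(\psi_n^\rho,G)=O(n^{-\rho})$. At every $G\in\mathcal G$ having a crossing of order $\gamma$ with $\kappa<\rho$,*
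$$\lim_{n\to\infty}\Delta_n(\psi_n^\rho,G)/r_n=1.$$

**Proof.** *The uniform bound.* Stopping at $x<\xi$ costs $\int_x^\xi|\beta|\le C|B(x)|$. Integrating the first inequality of Lemma 2.3 over $\eta$ shows that an early stop at $\tau'$ has expected cost $O(n^{-1/2})$. The second inequality gives the same bound for stopping late, because $\tau\le\tau'$.

There are at most $2L$ scales. By Lemma 2.4, early alarms have expected cost at most
$$Cn^{-2}+\sum_hCL\delta_h\cdot n^{-\rho}\delta_h^{-1}e^{-\sqrt L}=o(n^{-\rho}).$$
This proves the uniform bound.

*Early stops at a fixed prior.* Now let $G$ have a crossing of order $\gamma$ with $\kappa<\rho$. A stop in $[\xi-d_n,\xi]$ costs $O(d_n^{\gamma+1})=o(r_n)$. By (16) and Lemma 2.3,
$$P(\tau'<\xi-d_n)\le C\exp(-c_Gn^{1/2-\kappa})=o(r_n).$$

Suppose that, on $\Omega_n$, an alarm of scale $h$ occurs at $x<\xi$. By (13) and (16),
$$cL^2\delta_h\le|B(x-(m+1)h)|\le C_G\{L\delta_h+(mh)^\gamma\}.$$
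For large $n$ this forces $\delta_h\le(mh)^\gamma$. Since $h=1/(n\delta_h^2)$, it follows that $\delta_h\le(m/n)^\kappa$.

By (16), this alarm costs at most $C_G(L\delta_h)^{1+1/\gamma}$. Lemma 2.4 therefore bounds the expected cost of all early alarms by
$$Cn^{-2}+C_GL^{2+1/\gamma}n^{-\rho}(m/n)^{1/(2\gamma+1)}=n^{-\rho-1/(2\gamma+1)+o(1)}.$$
This is $o(r_n)$, because $r_n\ge c_Gn^{-\kappa-1/(2\gamma+1)}$ and $\rho>\kappa$.

*Late stops at a fixed prior.* Fix $q>1$ and put $t=qt_n$. Choose a dyadic $h$ with $t\le ph<2t$. For large $n$ it is a scale, and
$$mh\to0,\qquad\delta_h\le h^\gamma,\qquad\Gamma_h=(\rho-\kappa+o(1))L.$$
Here the second relation follows from $nh^{2\gamma+1}\asymp L/p^{2\gamma+1}\to\infty$.

Let $x$ be the last grid point not exceeding $\xi+t$. The cell in (A2) lies at least $(m-p)h$ to the left of $\xi$. The integral of $\beta$ over it is at most
$$-c_G(mh)^\gamma h\le-2L^2\delta_hh.$$
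By (12), condition (A2) holds on $\Omega_n$.

On each cell $(y,y+h]$ of $(x-ph,x]$, let $w$ equal $((y-\xi)_+/t)^\gamma$, rounded down to a multiple of $1/p$. Since $p\to\infty$, Riemann sums and (5) give
$$\|w\|^2\sim\frac t{2\gamma+1},\qquad\int w\beta\sim\frac{At^{\gamma+1}}{2\gamma+1}\sim q^{\gamma+1/2}\sqrt{2(\rho-\kappa)L}\;\sigma\omega.$$
Since $B(\xi)=0$, we have $(\ell uQ)(\xi)=\sigma^2$. Thus $s_w^2\sim\sigma^2\|w\|^2$, and $\hat s_w^2\sim\sigma^2\|w\|^2$ uniformly on $\Omega_n$.

If (A1) fails on $\Omega_n$, then (12) gives
$$Z_w\le-\big(q^{\gamma+1/2}-1+o(1)\big)\sqrt{2(\rho-\kappa)L}\;\sigma\omega.$$
By (11),
$$P(\tau>\xi+qt_n)\le n^{-(q^{\gamma+1/2}-1)^2(\rho-\kappa)+o(1)}+n^{-2}. \tag{19}$$

The right side tends to zero for every $q>1$. It is at most $1/n$ for a sufficiently large fixed $q=q_1$. For $1<q<q_1$, the expected cost of stopping late is therefore at most
$$(q^{\gamma+1}+o(1))r_n+o(1)\,q_1^{\gamma+1}r_n+C/n.$$
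Since $1/n=o(r_n)$, letting $q\downarrow1$ gives $\limsup\Delta_n(\psi_n^\rho,G)/r_n\le1$. Theorem 3.3 gives the reverse inequality. ∎

**Remark 1.** For $\gamma=1$ and $\frac13<\rho\le\frac12$,
$$r_n=\frac1{2A^{1/3}}\left\{\frac{(6\rho-2)\,\sigma^2\log n}{n}\right\}^{2/3}.$$
The case $\rho=\frac12$ is the formula in the abstract. A monotone real-time test with regret $O(n^{-2/3})$ at even one such prior cannot have worst-case regret $O(n^{-\rho})$ on $\mathcal G$ for any $\rho>\frac13$.

**Remark 2.** Following [4], choose $\hat\xi\in[\theta_0,T]$ with $\int_{\hat\xi}^Tu=\int_{\theta_0}^Tu\psi_n^*$. Since $B$ is nondecreasing,
$$\int_{\theta_0}^T u\,\{B-B(\hat\xi)\}\{\mathbf 1(x>\hat\xi)-\psi_n^*\}\,dx\ge0.$$
The monotone test $\mathbf 1(x>\hat\xi)$ therefore satisfies all the regret bounds of Theorem 3.1, but it needs the data up to $T$. At crossings of order $\gamma>0$, the logarithm thus appears only when monotonicity and real time are imposed together.

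**Remark 3.** The proof of Theorem 3.3 uses the guarantee over priors with nonsmooth marginal densities. We make no claim about tests that need only perform well on a bounded smoothness class.
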